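# A Two-Thirds Barrier for Parallel Causal Discovery from Moralized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Connected Neighbors algorithm removes the extra edges of a moralized graph by searching subsets of triangle sets. If these sets have size $\tau$ and nodes have at most $k$ parents, the search covers on the order of $\tau^k$ subsets, while a fully sequential method needs no dependence on $\tau$. We ask how much of the search remains when independence tests must be issued in a fixed number of parallel batches. Up to factors polynomial in the number $n$ of variables, the optimal cost is $\tau^k$ for one or two batches and $\tau^{3k/4}$ for three or four. As batches are added, the exponent tends to $2k/3$, and no fixed number of batches goes lower. When triangle sets are unrestricted, $r$ batches take $n^{k/(\lceil r/2\rceil+1)+O(1)}$ tests. The upper bounds come from a new algorithm, *Triangle Peeling*. The lower bounds apply to all randomized algorithms.

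## 1 Introduction

### 1.1 Background

A common strategy in constraint-based causal discovery is to learn the moralized graph and then search locally for separating sets [9, 12]. Fuccello, Yuan, Benos and Raghu [4] confine this search to *triangle sets* in their Connected Neighbors (CN) algorithm. CN runs a level of tests, updates the triangle sets, and repeats. Its authors propose parallelizing it and reducing its conditioning sets further. We ask how far these two goals are compatible.

Published methods lie at two extremes. PC-Stable [3], its parallel version [7] and CN work in levels, but search exhaustively. MARVEL [10] needs only $O(nk^22^k)$ tests given the moralized graph, but eliminates the variables one at a time. Known lower bounds [5, 10, 16] are exponential in an in-degree or clique size, and involve neither triangle sets nor batches. Limited adaptivity has been studied for the different problem of choosing interventions [2].

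This paper shows that a fixed number of batches improves on exhaustive search by a power of $\tau$ that grows with $k$, and that at most one third of the exponent can be saved.

### 1.2 Preliminaries

Let $G$ be a DAG on $n$ nodes with in-degree at most $k$, where $k\ge4$ is known. A test $x\perp y\mid S$ reports d-separation in $G$. The sets $An(S)$ and $De(S)$ of ancestors and descendants include $S$. Implicit multiplicative constants may depend on $k$ and the number of batches.

**Definition 1.2.1** The **family** of a node is the node together with its parents. The **moralized graph** $H$ joins two nodes when they lie in a common family.

**Definition 1.2.2** The **triangle set** $Tri(x)$ consists of the nodes that share a triangle of $H$ with $x$ [4].

**Definition 1.2.3** A **batch** is a set of tests chosen before any of them is answered. $T_r(n,\tau,k)$ is the least number of tests with which an algorithm, given $H$ and $r$ batches, finds the Markov equivalence class with probability at least $2/3$ for every $G$ whose triangle sets have size at most $\tau$.

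We use four standard facts.

- **(F1)** $x\perp y\mid S$ holds exactly when $S$ separates $x$ from $y$ in the moralized graph of $G[An(S\cup\{x,y\})]$ [6].
- **(F2)** A set of non-descendants of $y$ that contains $Pa(y)$ separates $y$ from every other non-descendant. Given $Pa(y)$, the node $y$ is d-connected to its descendants.
- **(F3)** If $x\perp y\mid S$ and $x\perp y\mid S\cup\{v\}$, then $x\perp v\mid S$ or $v\perp y\mid S$ [11].
- **(F4)** An **atom** of an undirected graph is a maximal connected induced subgraph that cannot be disconnected by deleting a clique. Every clique lies in an atom. There are at most $n$ atoms, and they can be found in polynomial time [8, 15].

## 2 Methods

### 2.1 Algorithms

Triangle Peeling maintains a **state** with two parts:

1. an ordered partition of the nodes into **classes**, such that all edges of $G$ between classes point forward;
2. a graph $F\subseteq H$, with no edges between classes, that contains the moralized graph of $G[Q]$ for every class $Q$.

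Initially there is one class and $F=H$. An edge of $F$ is **surplus** if its ends are nonadjacent in $G$. By (F1), conditioning on all earlier classes lets us test d-separation in $G[Q]$. We call this testing *within* $Q$.

**Probe** A probe $(x,y,S)$ within $Q$ tests $x\perp y\mid S$, and also $x\perp y\mid S\cup\{v\}$ for every other $v\in Q$. It *succeeds* if the first test reports independence. It then *records* the set of $v$ that produce dependence. Such sets are used for ancestral information in [5, 14].

After a batch of probes we *update* the state. We split each class by membership in the recorded sets and order the parts lexicographically, non-members first. We delete from $F$ the edges between classes and the pair $xy$ of each successful probe.

**List** This step takes an integer $B$ and uses no tests. Start with all triangles of $F$. An *extension* of a remaining triangle is a fourth node such that all four triangles on these nodes remain. While some triangle has fewer than $B$ extensions, do the following:

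- add to a list $\mathcal L$ every set made of some of its nodes and at most $k-2$ of its extensions;
- discard the triangle.

Finally, add all sets of size at most one. The list is closed under subsets. The union of the remaining triangles is the **core**, as in the nucleus decomposition of [13]. A node is **listed** if its parent set within its class belongs to $\mathcal L$. The algorithm does not know which nodes are listed.

**Peel** This step uses two batches and treats all classes $Q$ in parallel. The first batch probes $(x,y,T)$ within $Q$ for all $T\in\mathcal L$ contained in $Q$ and all distinct $x,y\in Q\setminus T$. Let $F'$ be the updated graph. The answers determine

$$D(c,T)=\{c\}\cup\{v\in Q\setminus(T\cup\{c\}):c\not\perp v\mid T\}.$$

For $Y\in Q$, let $Q'$ be its new class and $Z_Y$ the union of the sets recorded within $Q$ that miss $Y$. For each atom $A$ of $F'[Q']$, *accept* a pair $(c,T)$ with $Y\in T\in\mathcal L$ and $c\in Q\setminus T$ if

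- (a) $T\cup\{c\}$ misses $Z_Y$;
- (b) $c\not\perp Y\mid T\setminus\{Y\}$;
- (c) $D(c,T)$ misses $A$.

Obtain $W(Y,A)$ from $Q$ by removing $Z_Y$ and all accepted $D(c,T)$. The second batch probes $(X,Y,W(Y,A)\setminus\{X,Y\})$ within $Q$ for all $X,Y,A$. It also repeats the first batch within the new classes. We then update again.

**Finish** For each class $Q$, let $E$ be the union of the earlier classes. In one batch, test $x\perp y\mid(E\cup T)\setminus\{x\}$ for all $T\in\mathcal L$ contained in $Q$, all $y\in Q\setminus T$, and all other $x\in(E\cup Q)\setminus T$.

**Algorithm 1: Triangle Peeling**

```
Input : moralized graph H, integers j and B
Output: Markov equivalence class, after 2j - 1 batches
start with one class and F = H
repeat j - 1 times:
    List; Peel
List; Finish
join the pairs that Finish did not separate
run the PC-Stable orientation steps
```

The running time is polynomial in $n$ and the number of tests.

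### 2.2 Triangle Peeling Proof of Correctness

**Lemma 2.2.1** An update after probes within present or former classes produces a state.

*Proof.* Work in the class of a successful probe $(x,y,S)$ that records $\Delta$. Adding a node of $An(S\cup\{x,y\})$ to $S$ does not change the graph in (F1), so no such node is in $\Delta$.

Let $v\in\Delta$ have a child $v'$. Then $v'\notin An(S\cup\{x,y,v\})$. The path in (F1) that shows $v\in\Delta$ therefore avoids $v'$, and it also shows $v'\in\Delta$. So $\Delta$ is closed under descendants, and the new order keeps edges pointing forward.

Moreover, $\Delta$ contains every common child of $x$ and $y$, and contains neither $x$ nor $y$. Thus the deleted pair is nonadjacent and has no common child in its new class. □

**Theorem 2.2.1** After Peel, the ends of every surplus edge have an unlisted common child in their former class.

*Proof.* Work in $G[Q]$. Let $XY$ be a surplus edge of $F'[Q']$ whose common children are all listed, named so that $X\notin De(Y)$. We show that the second batch deletes it.

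If $Pa(Y)\cap Q'\in\mathcal L$, the repeated probes delete it by (F2). Assume otherwise. Then

$$\text{for every }T\in\mathcal L,\ Y\text{ has a parent in }Q'\setminus T.\tag{1}$$

Let $A$ be an atom containing the clique $(Pa(Y)\cap Q')\cup\{Y\}$, and let $C$ be the set of listed children of $Y$. The set $Z_Y$ is closed under descendants and misses $Q'$. Every descendant of $Y$ outside $Z_Y$ lies in $Q'$. We need the following lemma.

**Lemma 2.2.2** $W(Y,A)=Q\setminus(Z_Y\cup De(C))$.

*Proof of Lemma 2.2.2.*

**Part 1: all of $De(C)$ is removed.** Let $d\in C\setminus Z_Y$ and $T=Pa(d)$. By (F2), $D(d,T)=De(d)$. Conditions (a) and (b) are immediate, so it remains to check (c).

Take $v\in De(d)\cap Q'$ and $x\in Q'\setminus(De(d)\cup T)$. The probe $(d,x,T)$ succeeded. If $v\ne d$, it did not record $v$, because $v$ and $d$ share a class. Then (F3) gives $v\perp x\mid T$. In either case $vx\notin F'$.

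The set $T\cap Q'$ is a clique of $F'$, so $A\setminus T$ is connected. By (1) it contains a parent of $Y$, which lies outside $De(d)$. Hence $A$ misses $De(d)$.

**Part 2: every accepted $D(c,T)$ lies in $De(C)$.** Let $\Gamma$ be the moralized graph of $An(T\cup\{c\})$, and let $D_0$ be the component of $c$ in $\Gamma-T$. By (F1), $D_0=D(c,T)\cap An(T\cup\{c\})$. An active path from $c$ is directed after its last node in $An(T\cup\{c\})$, and that node lies in $D_0$. So $D(c,T)\subseteq De(D_0)$.

No parent of $Y$ lies in $D_0$. Otherwise all its parents outside $T$ would, since they form a clique of $\Gamma$, and (1) would contradict (c).

Let $d\in D_0$ have no parent in $D_0$. Then $Pa(d)\subseteq T$, so $d$ is listed. It suffices to show that $d$ is a child of $Y$. Suppose it is not. Then some $T'\subseteq T\setminus\{Y\}$ separates $d$ from $Y$:

- If $d\in De(Y)$, take $T'=Pa(d)$.
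- Otherwise take $T'=T\setminus De(Y)$. Now $Y$ is a sink of $An(T'\cup\{d,Y\})$. A connecting path in (F1) would avoid $T\setminus\{Y\}$ and enter $Y$ from a parent in $D_0$, which is impossible.

By (b), however, $\Gamma$ has a path from $d$ to $Y$ inside $D_0\cup\{Y\}$. If $c\in An(T\cup\{d\})$, this gives $d\not\perp Y\mid T\setminus\{Y\}$. Otherwise $c$ is a sink of $An(T\cup\{c\})$. Its neighbors then form a clique, the path can avoid it, and $d\not\perp Y\mid(T\setminus\{Y\})\cup\{c\}$.

Add the missing elements of $T\setminus\{Y\}$ to $T'$ one at a time, and then $c$ if needed. At some step independence turns into dependence. So a successful probe of $d$ and $Y$ recorded an element of $T\cup\{c\}$, contradicting (a). □

By the lemma, $W(Y,A)$ is closed under ancestors, contains $X$ and $Y$, and contains none of their common children. By (F1), its probe succeeds. □

**Lemma 2.2.3** During List, no triangle in the within-class family of an unlisted node is discarded. If the last core is empty, Algorithm 1 is correct.

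*Proof.* When the first triangle of a family is discarded, the other members of the family, at most $k-2$ of them, are extensions. So the parent set enters $\mathcal L$. Nodes with at most one parent in their class are always listed. An empty core therefore means that every node is listed. By (F2), Finish then finds a separating set for exactly the nonadjacent pairs, which is all the orientation steps require [3]. □

### 2.3 Hard Instances

We hide one edge behind a secret separating set, as in [16], and arrange the secrets in layers, as in adaptivity lower bounds for optimization [1]. The difficulty is to prevent leaks between layers while keeping triangle sets small.

Fix $j\ge1$ and put $t=2j+1$. For a large integer $\beta$, let $b=\beta^3$ if $j=2$, and $b=\beta^2$ otherwise. Put

$$a_1=1,\qquad a_2=3/4,\qquad a_j=2/3\quad(j\ge3).$$

**Public structure** Stage 0 consists of $P_0=\{X,Y\}$. Stages $1,\dots,t$ contain **pools** $P_1,\dots,P_m$ of $b$ nodes each, numbered in order of stage. There is also a directed path, the **chain**, cut into consecutive segments $M_1,\dots,M_t$. Let $L_g$ be the union of the pools and segments of stages at most $g$, including $P_0$.

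A chain node has up to two *side parents*. The segment $M_g$ consists, in order, of:

1. a **masker** with side parents $u,v$ for each pair $(u,v)$, $u\ne v$, of each product $A\times A'$ in a collection $\mathcal B_g$;
2. a **collector** for each node of $L_{g-1}$, having that node as side parent (in $M_1$, the nodes $X$ and $Y$ share one collector);
3. for each pool $P_l$ of stage $g$ in turn, an **outlet** $z_l$ followed by a collector for each node of $P_l$.

Stage 1 has one pool, and $\mathcal B_1=\emptyset$. For $g<t$, we create the pools of stage $g+1$ and *assign* each node of $M_g$ to one of them.

- If $g\le t-2$, split both sides of each $A\times A'\in\mathcal B_g$ into $\beta$ nearly equal parts $A_p$ and $A'_q$. Create a grid of $\beta^2$ pools $R_{pq}$, and assign the maskers of $A_p\times A'_q$ to $R_{pq}$.
- Divide the unassigned nodes of $M_g$ into as few groups of size at most $b$ as possible, and create one pool per group.

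Let $N(P_l)$ consist of $P_l$, $P_{l-1}$, $z_l$, $z_{l-1}$ (if $l>1$), the nodes assigned to $P_l$, their chain predecessors, and the side parents of the assigned collectors. The collection $\mathcal B_{g+1}$ consists of $P\times N(P)$ for each pool $P$ of stage $g$, together with the rows $A_p\times\bigcup_qR_{pq}$ and columns $A'_q\times\bigcup_pR_{pq}$ of each grid of stage $g$. This ensures:

> **(M)** If $P$ has stage $g<t$, each node of $P$ shares a masker in $M_{g+1}$ with every other node that is in $N(P)$ or is a side parent of a node assigned to $P$.

**Secrets** Choose a bit $\varepsilon$ and, in each pool $P_l$, a set $K_l$ of $k-3$ **keys**. The other nodes of the pool are **decoys**. Besides the chain and side edges, the DAG has:

- edges from every key in $K_l$ to every node of $P_{l-1}$ and every node assigned to $P_l$;
- edges from $z_l$ to the decoys of $P_l$;
- the edge $X\to Y$ if $\varepsilon=1$.

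In-degrees are at most $k$. A topological order is $K_m,\dots,K_1,X,Y$, followed by the chain with each pool's decoys inserted just after its outlet.

**Lemma 2.3.1** These DAGs have $O(b^{j+1})$ nodes and $O(b^j)$ pools. Their moralized graphs have maximum degree $O(b^{1/a_j})$.

*Proof.* Call the number of nodes assigned to a pool its *load*. We first show that all loads and all sides of products are $O(b^{1/a_j})$.

- If $j=1$, no product is split, so loads and sides are $O(b)$.
- If $j=2$, only the products in $\mathcal B_2$ and $\mathcal B_3$ are split, and their sides are $O(b)$. All resulting loads and sides are $O(\beta^4)$.
- If $j\ge3$, then by induction each product has sides $O(\beta^3)$ and contains $O(\beta^5)$ pairs. Indeed, splitting such a product gives loads $O(\beta^3)$. Its rows and columns have dimensions $O(\beta^2)\times\beta^3$, and each $P\times N(P)$ has dimensions $\beta^2\times O(\beta^3)$.

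Each node lies in $O(1)$ products $P\times N(P)$. A grid node lies in one row and one column of its grid, and each membership in a side of a split product creates one further membership. So each node lies in $O(1)$ products, and hence in $O(b^{1/a_j})$ families. This proves the degree bound.

Let $p_g$ count the pools of stage $g$, with $p_0=0$, and let $\ell_g=|L_g|$. We have $|\mathcal B_g|\le3p_{g-1}$. All parts $A_p,A'_q$ have size $O(b)$, so a pool accounts for $O(b(b+\text{load}))$ maskers. Hence

$$p_{g+1}=O(bp_{g-1}+p_g+\ell_{g-1}/b)\quad(g\le t-2),\qquad p_t\le\ell_{t-1}/b+1,$$

$$\ell_{g+1}=O(\ell_g+bp_{g+1}+b^2p_g+b\ell_{g-1}).$$

From $p_1=1$, $\ell_0=2$ and $\ell_1=O(b)$, induction gives $p_g=O(b^{\lfloor(g-1)/2\rfloor})$ and $\ell_g=O(b^{\lfloor g/2\rfloor+1})$. □

For a node set $W$, let $H_W$ join $x,y\in W$ when $x\not\perp y\mid W\setminus\{x,y\}$. Every test reads one entry of some $H_W$. Say that $W$ **opens** $P_l$ if $W\cap P_l=K_l$.

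**Lemma 2.3.2** Fix $W$, a stage $g\ge1$, and the keys of stages at least $g$. Then $H_W$ is the same for all choices of the remaining secrets under which $W$ opens no pool of stage at most $g$.

*Proof.* Call an object *fixed* if it is the same for all these choices. Let $\Gamma$ be the moralized graph of $An(W)$. Call two nodes *linked* if a path of $\Gamma$ joins them with no interior node in $W$. By (F1), $H_W$ consists of the linked pairs of $W$.

All nodes outside $L_{g-1}$ have fixed families. Let $z$ be the first outlet of stage $g$. The set $De(z)$ is fixed, since it consists of the chain from $z$ onward and the decoys of stages at least $g$.

**Case 1: $W$ meets $De(z)$.** Then $An(W)$ contains the maskers of $M_1,\dots,M_g$, all of $L_{g-1}$, and all keys. So $An(W)$ is fixed. We check the families of nodes in $L_{g-1}$.

By (M), every edge of $\Gamma$ created by a node being a key of stage below $g$ is present for all secrets. So is every edge between a node of such a pool and its outlet, and so is $XY$. If $P_l$ is the first pool of stage $g$, the edges between $K_l$ and $z_{l-1}$ (when $l>1$) are always present, because $P_{l-1}$ has a decoy. No other edge can depend on the remaining secrets. Thus $\Gamma$ is fixed.

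**Case 2: $W$ misses $De(z)$.** If $W$ contains only keys of stages at least $g$, so does $An(W)$, and $\Gamma$ is fixed. Otherwise $W$ meets $L_{g-1}\cup M_g$, and all those keys are in $An(W)$. The set $U=An(W)\setminus L_{g-1}$ is then fixed: it consists of those keys and an initial part of $M_g$.

Let $I$ consist of $An(W)\cap L_{g-1}$ and the keys of stage $g$. We claim that any two nodes of $I$ are linked.

Let $z_i$ be the last outlet in $An(W)$, and let $h<g$ be its stage. Put $i=h=0$ if there is none. For $l>i$, the set $W$ contains no decoy of $P_l$. If $P_l$ has stage at most $g$, it is not opened, so some key $\kappa_l$ lies outside $W$. These keys form a directed path. Its part $\Pi$ in $An(W)$ is connected and avoids $W$. Every $v\in I$ is on $\Pi$ or adjacent to it in $\Gamma$:

- A key in a pool $P_l$ of stage $g$ shares a child in $P_{l-1}\cap An(W)$ with $\kappa_l$.
- If $v\in P_l\cap L_{g-1}$ with $l\ge i$, it is a child of $\kappa_{l+1}$.
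- If $v\in M_{h'}$ with $h\le h'<g$, it is assigned to a pool of stage $h'+1$, so it has a parent on $\Pi$.
- Otherwise $v$ lies in $L_{h-1}$, or in a pool $P_l$ of stage $h$ with $l<i$. It has a collector in $M_h$ before $z_i$. That collector lies in $An(W)$ and has a parent on $\Pi$.

This proves the claim.

Now let $I^*$ be the fixed subset of $I$ consisting of the keys of stage $g$ and $L_{g-1}\cap(W\cup Pa(U))$. Let $\Gamma^*$ be the fixed graph formed by cliques on $I^*$ and on the families of nodes in $U$. By the claim, nodes of $W$ linked in $\Gamma^*$ are linked in $\Gamma$.

Conversely, take a linking path between nodes of $W$ in $\Gamma$. Any of its edges that lies in no family of a node in $U$ has both ends in $I$. The start of the first such edge and the end of the last lie in $I^*$, so one edge of $\Gamma^*$ replaces the stretch between them. Thus $\Gamma^*$ determines $H_W$. □

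## 3 Results

Throughout this section, $j=\lceil r/2\rceil$.

### 3.1 Efficiency

**Theorem 3.1.1** Let $b_+=\min\{n^{1/(j+1)},\ \tau^{(2j-1)/(3j-2)}\}$, where $\tau\ge1$. With $B=\lceil2k^2b_+\rceil$, Algorithm 1 is correct. Hence

$$T_r(n,\tau,k)=O(n^5b_+^{\,k}).$$

*Proof.* The graph $H$ has $O(n)$ edges and so $O(n^2)$ triangles. Thus $|\mathcal L|=O(n^2B^{k-2})$, and each batch uses $O(n^3|\mathcal L|+n^4)$ tests.

Let $C_i$ be the core and $J_i$ the graph of surplus edges at the $i$th call of List. By Lemma 2.2.3, it suffices to show that $C_j$ is empty. All degrees in a core lie between $B$ and $\tau$.

By Theorem 2.2.1 and Lemma 2.2.3, each edge $uv$ of $J_{i+1}$ has a common child $c$ such that $uvc$ has at least $B$ extensions in $C_i$. Choose one such **witness** per edge. A node witnesses at most $k^2/2$ edges.

**Case 1: $b_+=n^{1/(j+1)}$.** Let $C_i$ have $v_i$ nodes. Then $Bv_i/2\le kv_i+|J_i|$, so $v_i\le4|J_i|/B$. Also $|J_1|\le k^2n/2$ and $|J_{i+1}|\le k^2v_i/2$. Hence $v_j\le n(2k^2/B)^j<B$, and $C_j$ is empty.

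**Case 2: $b_+=\tau^{(2j-1)/(3j-2)}$.** If $j=1$, then $B>\tau$ and we are done. For $j\ge2$, counting nodes no longer suffices, because $n$ may be arbitrarily large. We track the largest adjacency eigenvalue $\lambda$ instead.

**Lemma 3.1.1** $\lambda(J_{i+1})\le3k\tau B^{-3/2}\min\{\lambda(C_i),\sqrt{B\tau}\}$.

*Proof of Lemma 3.1.1.* Assume $\lambda=\lambda(J_{i+1})>0$ and put $\theta=(B\lambda/\tau)^2/8$. Relate each edge of $J_{i+1}$ to the extensions $w$ of its witness triangle. Apply two rules for as long as possible:

- Delete a node $w$ related to fewer than $\theta$ remaining edges, and let $E_w$ be the graph of those edges.
- Delete an edge related to fewer than $B/2$ remaining nodes.

Suppose every edge is deleted. Then each lies in more than $B/2$ of the graphs $E_w$. Each $E_w$ is supported on the neighbors of $w$ in $C_i$, and $\lambda(E_w)\le\sqrt{2|E_w|}\le\sqrt{2\theta}$. Let $x\ge0$ be a unit eigenvector of $J_{i+1}$ for $\lambda$. Then

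$$\frac{B\lambda}2<\sum_w\sum_{uv\in E_w}2x_ux_v\le\sqrt{2\theta}\sum_w\sum_{u:\,uw\in C_i}x_u^2\le\tau\sqrt{2\theta}=\frac{B\lambda}2,$$

a contradiction.

So some edges remain. In $C_i$, each remaining $w$ is adjacent to at least $2\theta/k^2$ of their witnesses, and each such witness is adjacent to at least $B/2$ remaining nodes. The first fact gives $2\theta/k^2\le\tau$. Applying the adjacency matrix twice to the indicator vector of the remaining nodes gives $\lambda(C_i)^2\ge\theta B/k^2$. Substituting the value of $\theta$ proves both bounds. □

Orient the edges of $C_i$ that belong to $G$ as in $G$. Their matrix has row sums at most $\tau$ and column sums at most $k$, so its norm is at most $\sqrt{k\tau}$. Therefore $\lambda(C_i)\le\lambda(J_i)+2\sqrt{k\tau}$. A nonempty core has $\lambda(C_i)\ge B\ge4\sqrt{k\tau}$, so $\lambda(C_i)\le2\lambda(J_i)$ in all cases.

Apply the second bound of the lemma once and the first bound $j-2$ times:

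$$\lambda(C_j)\le(6k\tau B^{-3/2})^{j-1}\sqrt{B\tau}<B.$$

The last inequality holds because $B\ge6k\,\tau^{(2j-1)/(3j-2)}$. Hence $C_j$ is empty. □

### 3.2 Optimality

**Theorem 3.2.1** Let $b_-=\min\{n^{1/(j+1)},\ \tau^{a_j}\}$. For all sufficiently large $b_-$,

$$T_r(n,\tau,k)=\Omega(b_-^{\,k-j-3}),$$

and this is $\Omega(n^{-2}b_-^{\,k})$. The bound also holds for algorithms that start without $H$, use $2j+1$ batches, and receive the whole graph $H_W$ for each query $W$.

*Proof.* Since $H$ is the answer to one query, it suffices to prove the last statement. By Lemma 2.3.1, we can choose $b=\Theta(b_-)$ so that the instances of Section 2.3 have at most $n$ nodes and triangle sets of size at most $\tau$. Pad them with isolated nodes, which affect no other answer. Choose all secrets independently and uniformly.

Consider an algorithm making at most $N$ queries. Simulate it, answering batch $i$ with the common value from Lemma 2.3.2 for $g=t+1-i$. Use a default answer if no choice of secrets qualifies, and stop after $N$ queries. The simulated answers in that batch depend only on keys of stages at least $g$. Its queries depend only on the algorithm's randomness and the keys of stages above $g$.

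Call the simulation *bad* if a query in some batch opens a pool of stage at most the corresponding $g$. By independence, this has probability

$$p\le Nm\Big/\binom b{k-3}.$$

If the simulation is not bad, it agrees with the real run. Its output and its badness are jointly independent of $\varepsilon$, whereas $\varepsilon$ changes the equivalence class. So the success probability is at most $p+(1-p)/2$. This forces $p\ge1/3$, and $m=O(b^j)$ gives the bound. Finally, $b_-^{\,j+3}\le n^2$. □

Let $\gamma(r)$ be the infimum of those $\gamma$ for which $T_r(n,\tau,k)=O(n^c\tau^{\gamma k})$ for every $k$, with $c$ independent of $k$.

**Corollary 3.2.1** We have $\gamma(1)=\gamma(2)=1$ and $\gamma(3)=\gamma(4)=3/4$. For every $r$,

$$\frac23\le\gamma(r)\le\frac{2j-1}{3j-2},\qquad\text{so}\qquad\lim_{r\to\infty}\gamma(r)=\frac23 .$$

*Proof.* The upper bounds are Theorem 3.1.1. For the lower bounds, take $n=b^{j+1}$ and $\tau=\lceil b^{1/a_j}\rceil$ in Theorem 3.2.1, and let $b\to\infty$. This gives $k-j-3\le c(j+1)+\gamma k/a_j$ for every $k$, so $\gamma\ge a_j$. □

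**Corollary 3.2.2** With unrestricted triangle sets, the optimal number of tests lies between $\Omega(n^{k/(j+1)-2})$ and $O(n^{k/(j+1)+5})$. If $H$ is not given, $R\ge2$ batches take $n^{k/(\lfloor R/2\rfloor+1)+O(1)}$ tests, with an absolute constant in the exponent.

*Proof.* Put $\tau=n$ in both theorems. If $H$ is not given, one batch of $\binom n2$ tests finds it by (F1), and we take $r=R-1$. □

## 4 Discussion

The exhaustive search of triangle sets in CN has the optimal exponent for one or two batches. A third batch saves a quarter of that exponent, and no fixed number saves more than a third. Both proofs turn on the same ratio. Peeling contracts an eigenvalue by a factor of order $\tau/B^{3/2}$, while triangle sets of size about $b^{3/2}$ are enough to keep hiding parents among $b$ candidates.

The barrier concerns few batches relative to $k$. With $2k-1$ batches, Theorem 3.1.1 already gives $O(n^6)$ tests for every fixed $k$.

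For $r\ge5$ we have bounded $\gamma(r)$ but not found its exact value. We have not optimized the factor $n^5$, so the gain over CN is asymptotic and requires large $k$. Triangle Peeling also conditions on large sets, and we make no finite-sample claim.

## Broader Impact

This work is theoretical. It assumes exact tests, faithfulness and no hidden confounders. Graphs learned where these assumptions fail need independent validation before they guide decisions.
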